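# The number of projections needed for variational inequality problems with linear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inexact alternating direction method (ADM) of Sun and Liu solves a monotone variational inequality on $\{x\in X: Ax=b\}$ with one projection onto $X$ per iteration. We determine, up to absolute constants, how many projections the best deterministic method needs in the worst case over all dimensions. Let $A$ have $m$ rows and norm at most 1, and let a solution and its multiplier have norms at most $R$ and $D$. For an $L$-Lipschitz, $\mu$-strongly monotone mapping with $L\ge2\mu>0$, the number needed to reach distance $\varepsilon\le R/4$ has order
$$\frac L\mu\log\frac R\varepsilon+m\log\Big(1+\frac{D}{m\mu\varepsilon}\Big).$$
For small $\varepsilon$, we prove similar formulas for strongly convex programs and for monotone problems on bounded sets. The lower bounds hold even if the mapping, $A$ and $b$ are known. The upper bounds keep the ADM prediction and replace its correction by the update of a log-concave density, whose arithmetic cost is not counted.

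**Keywords**—variational inequality problems, alternating direction method, projection oracle, lower complexity bounds

## I. INTRODUCTION

Let $X\subseteq\mathbb R^n$ be closed and convex, let $A\in\mathbb R^{m\times n}$ with $m\ge1$, and put $S=\{x\in X: Ax=b\}$. Given a monotone mapping $f$, we seek $x^*\in S$ with
$$(x-x^*)^\top f(x^*)\ge0\qquad\forall x\in S.\tag{1}$$
With a multiplier $y$ for the equality constraints, the problem becomes that of finding $u^*\in U=X\times\mathbb R^m$ with
$$(u-u^*)^\top F(u^*)\ge0\quad\forall u\in U,\qquad u=\binom xy,\quad F(u)=\binom{f(x)-A^\top y}{Ax-b}.\tag{2}$$

From a point $u=(x,y)$, the explicit form of the inexact ADM of Sun and Liu [1] computes a prediction $\tilde u=(\tilde x,\tilde y)$ by
$$\tilde x=P_X\Big[x-\tfrac1r\big(f(x)-A^\top[y-\beta(Ax-b)]\big)\Big],\qquad \tilde y=y-\beta(A\tilde x-b),\tag{3}$$
and then moves to
$$u^+=(\tilde x+\xi/r,\ \tilde y),\qquad \xi=f(x)-f(\tilde x)+\beta A^\top A(x-\tilde x).\tag{4}$$
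They prove global convergence, and they attribute the method's efficiency to its single projection per iteration. This projection is onto $X$, not $S$, and their test problem has just one equality constraint. It is therefore natural to ask how many projections onto $X$ are necessary, and how much $m$ equality constraints add to that number.

Table I gives the answer for deterministic methods in unrestricted dimension. Here $f$ is $L$-Lipschitz and $\mu$-strongly monotone, $\kappa=L/\mu$ when $\mu>0$, $\|A\|\le1$, $\|x^*\|\le R$ and $\|y^*\|\le D$. Accuracy means distance to $x^*$ in the first two rows and the gap criterion (8) in the third.

**TABLE I. Worst-case number of projections, up to absolute constants**

| Class | Conditions | Projections |
|---|---|---|
| (SM) | $\kappa\ge2$, $\varepsilon\le R/4$ | $\kappa\log\frac R\varepsilon+m\log\big(1+\frac D{m\mu\varepsilon}\big)$ |
| (SC) | $f$ a gradient, $\kappa\ge2$, $\varepsilon\le R/(2\kappa)$ | $\sqrt\kappa\log\frac R\varepsilon+m\log\big(1+\frac D{m\mu\varepsilon}\big)$ |
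| (M) | $\mu=0$, $X\subseteq B(0,R)$, $\varepsilon\le LR^2/128$ | $\frac{LR^2}\varepsilon+m\log\big(1+\frac{DR}{m\varepsilon}\big)$ |

The first terms are the classical complexities of problems without equality constraints [2–4]. Ouyang and Xu [5] proved lower bounds of order $D/(\mu\varepsilon)$ and $DR/\varepsilon$ when $m$ is at least of that order and $A$ is accessible only through products. For small $m$, one can run a cutting-plane method on the multiplier with a first-order method inside. Xu [6] obtained $O(m\sqrt\kappa\,|\log\varepsilon|^3)$ gradient and proximal evaluations in this way for strongly convex programs, allowing nonlinear constraints; see also [7]. Fomin and Gasnikov [8] show that saddle-point problems with a small block do not need accurate inner solves.

Nesting multiplies the two costs. Table I shows that, for projections, they only add, even when $f$ is not a gradient. To our knowledge, both this upper bound and the dependence of the lower bound on $m$ are new. Lower bounds with a hidden feasible set are known for linear minimization oracles [9] and for projections in nonconvex optimization [10].

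Section II collects the tools and assumptions. Section III gives the algorithms and their convergence rates. Section IV constructs the worst-case examples, and Section V concludes.

## II. PRELIMINARIES

We write $\|u\|_G^2=u^\top Gu$ and $t_-=\max\{-t,0\}$. The Gaussian density with mean $p$ and covariance $\Sigma$ is $\mathcal N(p,\Sigma)$. The next two lemmas are standard.

**Lemma 2.1.** Let $C$ be closed and convex, and let $p\in C$. Then $p=P_C[q]$ if and only if
$$(q-p)^\top(v-p)\le0\qquad\forall v\in C.\tag{5}$$

**Lemma 2.2** (Prékopa, Borell; see [11, Section 5]). Affine images and marginals of log-concave distributions are log-concave. There is an absolute constant $C_0\ge1$ such that every real log-concave random variable $Z$ satisfies
$$(\mathbb E|Z|^p)^{1/p}\le C_0\,p\,\mathbb E|Z|,\qquad p=1,2,\dots\tag{6}$$

The divergence $\mathrm{KL}(\rho\|\nu)=\int\rho\log(\rho/\nu)$ is nonnegative, is additive over products, and does not increase on passing to marginals. In $\mathbb R^k$,
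$$\mathrm{KL}\big(\mathcal N(p,aI)\,\|\,\mathcal N(q,a'I)\big)=\frac k2\log\frac{a'}a+\frac{ka+\|p-q\|^2}{2a'}-\frac k2.\tag{7}$$

**Assumption.** The numbers $L,R,D,\varepsilon>0$ and $\mu\ge0$ are given, and:

(A1) $\|A\|\le1$, and (2) has a solution $u^*=(x^*,y^*)$ with $\|x^*\|\le R$ and $\|y^*\|\le D$.

(A2) $f$ is $L$-Lipschitz on $\mathbb R^n$, and $(x-x')^\top(f(x)-f(x'))\ge\mu\|x-x'\|^2$ for all $x,x'$.

(A3) A method obtains information about $X$ only by evaluating $P_X$, at points of its choice. It is deterministic and may use $f$, $A$ and $b$ freely.

The condition $\|A\|\le1$ is only a scaling of $A$, $b$ and $y$. The three classes consist of the problems that also satisfy the conditions in Table I. In (SM) and (SC), an *$\varepsilon$-solution* is a point $\bar x$ with $\|\bar x-x^*\|\le\varepsilon$. In (M), it is a point with
$$\bar x\in X,\qquad \max_{x\in S}(\bar x-x)^\top f(x)\le\varepsilon,\qquad D\|A\bar x-b\|\le\varepsilon.\tag{8}$$
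The *projection complexity* of a class is the least $N$ such that, for every $n$, some method finds an $\varepsilon$-solution of every problem in the class with at most $N$ projections.

To treat the classes together, put $\omega=\mu\varepsilon$ in (SM) and (SC), and $\omega=\varepsilon/R$ in (M).

## III. ALGORITHM AND GLOBAL CONVERGENCE RATES

Let $G=\operatorname{diag}(rI_n,I_m/\beta)$. To a step from $u$ to $u^+$ we attach the affine function
$$h(w)=\tfrac12\|u-w\|_G^2-\tfrac12\|u^+-w\|_G^2=(u-w)^\top G(u-u^+)-\tfrac12\|u-u^+\|_G^2.\tag{9}$$
Instead of moving to $u^+$, the following method uses $h$ to reweight a density.

**The density ADM**

**Step 0.** Put $\theta=1/(512C_0^2)$ and
$$\Lambda=m\log\Big(1+\frac{2D}{m\omega}\Big),\quad a=\omega^2\Lambda,\quad \tau_j=\frac{2^{-j}R}{\sqrt\Lambda},\quad \beta_j=\frac{2^j\omega\Lambda}R,\quad r_j=L+\beta_j.\tag{10}$$
Set $c^0=0$, $\pi_0=\mathcal N(0,(a+4D^2/m)I_m)$ and $j=0$.

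**Step 1.** Begin stage $j$ with $r=r_j$, $\beta=\beta_j$, $\sigma=\sqrt{r_j}\,\tau_j$ and $\nu=\mathcal N(c^j,\tau_j^2I_n)\otimes\pi_j$.

**Step 2.** Let $u$ be the mean of $\nu$. Compute $\tilde u$, $u^+$ and $h$ from (3), (4) and (9). Put $\delta=\|u-u^+\|_G$ and $s=\mathbb E_\nu|h|$. Replace $\nu$ by $\nu^+=\psi\nu/\mathbb E_\nu\psi$, where
$$\psi=\begin{cases}\exp(\theta h/\sigma^2)&\text{if }s\le4\sigma\delta\quad\text{(a tilt)},\\ \exp(-64\theta h_-/s)&\text{if }s>4\sigma\delta\quad\text{(a cut)}.\end{cases}\tag{11}$$

**Step 3 for (SM).** Repeat Step 2 until the stage contains $T_j=\lceil2r_j/(\theta\mu)\rceil$ tilts. Let $c^{j+1}$ be the average of $\tilde x$ over these tilts, and let $\pi_{j+1}$ be the $y$-marginal of $\nu$. Increase $j$ by one. If $j=J:=\lceil\log_2(2R/\varepsilon)\rceil$, output $c^J$. Otherwise go to Step 1.

**Step 3 for (M).** Perform Step 2 a total of $N=\lceil(2/\theta)(LR^2/\varepsilon+\Lambda)\rceil$ times, obtaining $\tilde x^k$ and $h_k$ for $k=1,\dots,N$. With $W=B(0,R)\times B(0,2D)$, output
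$$\bar x=\sum_k\lambda_k\tilde x^k,\qquad \lambda\in\operatorname*{argmin}_{\lambda\ge0,\ \sum_k\lambda_k=1}\ \max_{w\in W}\sum_k\lambda_kh_k(w).\tag{12}$$

**Remark 3.1.** Each iteration uses one projection and two values of $f$, as in [1]. Problem (12) is a second-order cone program that does not involve $X$. All densities are log-concave, by Lemma 2.2 and the concavity of $\log\psi$.

**Remark 3.2.** If $\nu=\mathcal N(u,\sigma^2G^{-1})$, a tilt moves the mean by $\theta(u^+-u)$, along the direction of [1]. This link between exponential weights and gradient steps, and the use of KL to analyze it, are known [12]. A cut is a softened center-of-gravity step [2]. The weights in (12) form an accuracy certificate [13]; such certificates are also combined with cuts for Lipschitz variational inequalities in [14].

The first lemma is a form of the descent inequality of [1].

**Lemma 3.1.** If $r\ge L+\beta$, then
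$$h(w)\ge(\tilde u-w)^\top F(\tilde u)\qquad\forall w\in U.\tag{13}$$
In particular, $h(u^*)\ge\mu\|\tilde x-x^*\|^2$.

*Proof.* We have $f(x)-A^\top[y-\beta(Ax-b)]=f(\tilde x)-A^\top\tilde y+\xi$. Hence (3)–(5) give
$$(w-\tilde u)^\top[F(\tilde u)-G(u-u^+)]\ge0\qquad\forall w\in U.$$
By (9), this says that $(\tilde u-w)^\top F(\tilde u)\le h(w)-h(\tilde u)$. Since $\|\xi\|\le(L+\beta)\|x-\tilde x\|$,
$$2h(\tilde u)=r\|x-\tilde x\|^2+\beta\|A\tilde x-b\|^2-\|\xi\|^2/r\ge0.$$
This proves (13). The last assertion follows from (2), (A2) and the skew symmetry of the terms of $F$ involving $A$. ∎

**Lemma 3.2.** Let $\nu$ be a log-concave density with mean $u$, let $u^+$ be any point, and define $\nu^+$ by (9) and (11). Let $\rho$ be a Gaussian density with mean $w$, covariance at most $\sigma^2G^{-1}$, and $\mathrm{KL}(\rho\|\nu)<\infty$. If $h(w)\ge0$, then
$$\mathrm{KL}(\rho\|\nu)-\mathrm{KL}(\rho\|\nu^+)\ge\begin{cases}\theta h(w)/\sigma^2&\text{for a tilt},\\8\theta&\text{for a cut}.\end{cases}$$

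*Proof.* The left side equals $\mathbb E_\rho\log\psi-\log\mathbb E_\nu\psi$. Also $\mathbb E_\nu h=h(u)=-\delta^2/2$.

Consider a tilt. From $\delta^2/2\le s\le4\sigma\delta$ we get $\delta\le8\sigma$ and $s\le32\sigma^2$. Thus $q:=eC_0\theta s/\sigma^2\le1/2$. Expanding the exponential and using (6) and $p^p\le e^pp!$, we obtain
$$\mathbb E_\nu\psi\le1-\frac{\theta\delta^2}{2\sigma^2}+\sum_{p\ge2}q^p\le1-\frac{\theta\delta^2}{2\sigma^2}+2q^2\le1-\Big(\frac12-\frac{e^2}{16}\Big)\frac{\theta\delta^2}{\sigma^2}\le1.$$
Since $\mathbb E_\rho\log\psi=\theta h(w)/\sigma^2$, the first bound follows.

Consider a cut. We have $\mathbb E_\nu h_-\ge s/2$, and $\mathbb E_\nu h^2\le4C_0^2s^2$ by (6). The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives
$$\mathbb E_\nu\psi\le1-32\theta+2C_0^2(64\theta)^2=1-16\theta.$$
Under $\rho$, the variable $h$ has nonnegative mean and variance at most $\sigma^2\delta^2$. Hence $\mathbb E_\rho h_-\le\sigma\delta/2\le s/8$, so $\mathbb E_\rho\log\psi\ge-8\theta$. The second bound follows. ∎

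For $w=(w_x,w_y)\in W$, define
$$\gamma_w=\mathcal N(w_y,aI_m),\qquad \rho_{j,w}=\mathcal N(w_x,\tau_j^2I_n)\otimes\gamma_w.$$
Since $a=\beta_j^2\tau_j^2\le\beta_jr_j\tau_j^2$, the density $\rho_{j,w}$ meets the covariance condition of Lemma 3.2 in stage $j$. Put $t=2D/(m\omega)$. Then $4D^2/(ma)=t^2/\log(1+t)\le t(1+t)$. By (7), the initial density $\nu_0$ therefore satisfies
$$\mathrm{KL}(\rho_{0,w}\|\nu_0)\le\frac\Lambda2+\frac m2\log\Big(1+\frac{4D^2}{ma}\Big)\le\frac{3\Lambda}2.\tag{14}$$

**Theorem 3.1.** In class (SM), the density ADM finds an $\varepsilon$-solution with $O(\kappa\log(R/\varepsilon)+\Lambda)$ projections.

*Proof.* Put
$$\Phi_j=\frac{\|c^j-x^*\|^2}{2\tau_j^2}+\mathrm{KL}(\gamma_{u^*}\|\pi_j).$$
This is the value of $\mathrm{KL}(\rho_{j,u^*}\|\nu)$ at the start of stage $j$. By Lemmas 3.1 and 3.2, each cut lowers this divergence by at least $8\theta$, and no tilt raises it. So the stage ends after a finite number $B_j$ of cuts. By convexity, its tilts together lower the divergence by at least
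$$\frac{\theta\mu T_j}{r_j\tau_j^2}\|c^{j+1}-x^*\|^2\ge\frac{\|c^{j+1}-x^*\|^2}{2\tau_{j+1}^2}.$$
The divergence at the end of the stage is at least $\mathrm{KL}(\gamma_{u^*}\|\pi_{j+1})$. Hence $\Phi_{j+1}+8\theta B_j\le\Phi_j$, and (14) gives
$$\Phi_J+8\theta\sum_{j<J}B_j\le\frac{3\Lambda}2.$$
It follows that $\|c^J-x^*\|^2\le3\Lambda\tau_J^2=3\cdot4^{-J}R^2\le\varepsilon^2$, and that there are $O(\Lambda)$ cuts. Finally, $\sum_{j<J}\beta_j\le4\mu\Lambda$, so the number of tilts is at most $J(1+2\kappa/\theta)+8\Lambda/\theta$. ∎

**Theorem 3.2.** In class (M), the density ADM finds an $\varepsilon$-solution with $O(LR^2/\varepsilon+\Lambda)$ projections.

*Proof.* Suppose that some $w\in W$ has $h_k(w)\ge\varepsilon$ for all $k$. Note that
$$\frac{\theta\varepsilon}{\sigma^2}=\frac{\theta\Lambda}{LR^2/\varepsilon+\Lambda}\le8\theta.$$
By Lemma 3.2, every iteration lowers $\mathrm{KL}(\rho_{0,w}\|\nu)$ by at least $\theta\varepsilon/\sigma^2$. The total decrease is at least $2\Lambda$, contradicting (14). Therefore
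$$\max_{w\in W}\min_kh_k(w)<\varepsilon.\tag{15}$$

By the minimax theorem, the optimal value in (12) is less than $\varepsilon$. For $w=(x,y)$ with $x\in S$ and $\|y\|\le2D$, inequality (13) and monotonicity give
$$h_k(w)\ge(\tilde u^k-w)^\top F(w)=(\tilde x^k-x)^\top f(x)-y^\top(A\tilde x^k-b).$$
Averaging with the weights $\lambda_k$ and maximizing over $y$, we get
$$(\bar x-x)^\top f(x)+2D\|A\bar x-b\|\le\varepsilon\qquad\forall x\in S.$$
Since $\bar x\in X$, (2) gives $(\bar x-x^*)^\top f(x^*)\ge-D\|A\bar x-b\|$. These two inequalities imply (8). ∎

For gradient mappings we place the density on the Douglas–Rachford variable $x+f(x)/r$ [15]. This requires the resolvent of $f$, which costs no projections.

**Theorem 3.3.** In class (SC), $O(\sqrt\kappa\log(R/\varepsilon)+\Lambda)$ projections suffice.

*Proof.* Use the method for (SM) with $R$ replaced by $R'=(1+\sqrt\kappa)R$, with $r_j=\sqrt{\mu L}+\beta_j$, and with $T_j=\lceil8r_j/(\theta\mu)\rceil$. The mapping $M_j=I+f/r_j$ is a bijection. Make three further changes:

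- Begin stage $j$ with the Gaussian centered at $M_j(c^j)$.
- At the mean $u=(z,y)$, compute (3) at $(x,y)$ with $x=M_j^{-1}(z)$, and take $u^+=(z-x+\tilde x,\tilde y)$.
- Define $c^{j+1}$ so that $M_j(c^{j+1})$ is the average of $z$ over the tilts.

Write $z^*=M_j(x^*)$, $d=x-\tilde x$, $g=A\tilde x-b$ and $p=(x-x^*)^\top(f(x)-f(x^*))$. Test (5) for the projection (3) at $x^*$, multiply by $r$, and combine with $(\tilde x-x^*)^\top(f(x^*)-A^\top y^*)\ge0$. The result is
$$rd^\top(z-z^*)+g^\top(y-y^*)\ge p+r\|d\|^2+\beta\|g\|^2+\beta g^\top Ad.$$
Since $r\ge\beta$ and $\|A\|\le1$, this gives $h(z^*,y^*)\ge p$. A monotone $L$-Lipschitz gradient satisfies $\|f(x)-f(x^*)\|^2\le Lp$ [3]. Thus
$$\|z-z^*\|^2\le2p/\mu+2Lp/r^2\le4p/\mu,$$
and $h(z^*,y^*)\ge(\mu/4)\|z-z^*\|^2$.

Now repeat the proof of Theorem 3.1, with the comparison Gaussian centered at $(z^*,y^*)$ and with $\|M_j(c^j)-M_j(x^*)\|$ in place of $\|c^j-x^*\|$. For $j=0$ this quantity is at most $R'$. Monotonicity of $f$ and $r_{j+1}\ge r_j$ give, for every $c$,
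$$\|c-x^*\|\le\|M_{j+1}(c)-M_{j+1}(x^*)\|\le\|M_j(c)-M_j(x^*)\|.$$
So again $\Phi_{j+1}+8\theta B_j\le\Phi_j$ and $\|c^J-x^*\|\le\varepsilon$. The number of projections is $O(\sqrt\kappa\log(R'/\varepsilon)+\Lambda)$, and $R'/\varepsilon\le(R/\varepsilon)^2$ in this class. ∎

In class (M), an additive bound can also be reached without integration, at the price of a larger second term. The following variant mixes gradient and ellipsoid steps, an idea used for nonsmooth problems in [16].

**The rank-one ADM**

**Step 0.** Take $\beta=L$ and $r=2L$, and work in the coordinates $G^{1/2}u$, in which $G$ becomes the identity. Put
$$\chi=1+\frac{2D^2}{L^2R^2},\qquad \alpha=\frac1{1+2m\log\chi},\qquad \varrho=\sqrt{8L}\,R.$$
Start from $u=0$ and $H=\operatorname{diag}(I_n,I_m/\chi)$.

**Step 1.** Compute $d=u-u^+$ from (3) and (4), and put $s=(d^\top H^{-1}d)^{1/2}$. If $s^2\le8\|d\|^2$, replace $u$ by $u-H^{-1}d/8$. Otherwise replace $(u,H)$ by
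$$\Big(u-\frac{\alpha\varrho}{2(1+\alpha)s}H^{-1}d,\quad H+\frac{\alpha}{s^2}dd^\top\Big).$$

**Step 2.** After $N$ executions of Step 1, output (12).

**Theorem 3.4.** In class (M), the rank-one ADM outputs an $\varepsilon$-solution whenever
$$N>32LR^2/\varepsilon+2(1+2m\log\chi)^2.$$

*Proof.* The function $\Psi(H)=\log\det\frac{I+H}2-\frac12\log\det H$ is nonnegative, and initially it is at most $\frac m2\log\chi$. An update of $H$ changes it by
$$\log\big(1+\alpha d^\top(I+H)^{-1}d/s^2\big)-\tfrac12\log(1+\alpha)\le\alpha/8-\alpha/4.$$
Hence $H$ is updated at most $4m\log\chi/\alpha\le2/\alpha^2$ times.

Suppose that some $w\in W$ has $h_k(w)\ge\varepsilon$ for all $k$, and put $V=\|u-w\|_H^2$. Initially $V\le\varrho^2/2$. A step that leaves $H$ unchanged changes $V$ by
$$-\tfrac14d^\top(u-w)+s^2/64\le-h(w)/4\le-\varepsilon/4.$$
At an update of $H$, put $t=d^\top(u-w)/s$. If $V\le\varrho^2$, then $0\le t\le\varrho$, and $V$ changes by
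$$\alpha t(t-\varrho)+\frac{\alpha^2\varrho^2}{4(1+\alpha)}\le\frac{\alpha^2\varrho^2}4.$$
By induction, $V\le\varrho^2$ throughout, and all its increases sum to at most $\varrho^2/2$. So at most $4\varrho^2/\varepsilon=32LR^2/\varepsilon$ steps leave $H$ unchanged. This contradicts the choice of $N$. Thus (15) holds, and the proof of Theorem 3.2 applies. ∎

**Remark 3.3.** Run (3)–(4) itself from $u=0$, with $\beta=D/R$ and $r=2(L+\beta)$. The functions (9) telescope, and $\sum_kh_k\le LR^2+3DR$ on $W$. In class (M), the average of the predictions is therefore an $\varepsilon$-solution after $\lceil(LR^2+3DR)/\varepsilon\rceil$ iterations. The next section shows that no deterministic method improves this order when $m\ge DR/\varepsilon$ or $D\le LR$.

## IV. WORST-CASE EXAMPLES

In both examples, $f$, $A$ and $b$ are fixed first, and $X$ is built while the method runs. A method that stops early is padded with extra queries.

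The first example moves the classical chain construction [2, 3] from the mapping into the set.

**Theorem 4.1.** The projection complexity is at least $\frac\kappa4\log\frac R\varepsilon$ in (SM), at least $\frac{\sqrt\kappa}{14}\log\frac R\varepsilon$ in (SC), and at least $LR^2/(256\varepsilon)$ in (M).

*Proof.* Let the method make $N$ queries, and let $M>N$ be large. Take $A=0$, $b=0$, and write $x=(p,q)$ with $p,q\in\mathbb R^{2M+2N+3}$. Let $e_{-M},\dots,e_M$ be orthonormal, with only $e_0$ fixed in advance. Let $Q$ map $e_j$ to $e_{j+1}$ cyclically and fix the orthogonal complement of these vectors. Put
$$X=\{(p,q):q=Qp\}\cap B(0,R).$$
Then $P_X[(p,q)]$ is the projection of $\frac12(p+Q^\top q,\ Qp+q)$ onto the ball.

On receiving query $k$, choose $e_{\pm k}$ orthogonal to both blocks of all queries so far. At the end, choose the remaining $e_j$ orthogonal to both blocks of all queries and of the output $\bar x$. Answer $k$ then depends only on the $e_j$ with $|j|\le k$, so the construction is consistent.

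With $\ell=\sqrt{L^2-\mu^2}$, take in (SM) and (SC), respectively,
$$f(p,q)=\mu(p,q)+\ell(-q,p)-(te_0,0),$$
$$f(p,q)=\tfrac{L+\mu}2(p,q)-\tfrac{L-\mu}2(q,p)-(te_0,0).$$
Both satisfy (A2), and the second is a gradient. For $p=\sum_jp_je_j$, the vector $f(p,Qp)$ is orthogonal to the graph of $Q$ exactly when, respectively,
$$2\mu p_j+\ell(p_{j+1}-p_{j-1})=t\delta_{j0},\qquad (L+\mu)p_j-\tfrac{L-\mu}2(p_{j+1}+p_{j-1})=t\delta_{j0}.\tag{16}$$

On $\mathbb Z$, and for a suitable $t>0$, the first recurrence is solved by $g_j=\zeta^j$ for $j\ge0$ and $g_j=(-\zeta)^{|j|}$ for $j<0$, where $\zeta=\sqrt{(\kappa-1)/(\kappa+1)}$. The second is solved by $g_j=\zeta^{|j|}$, where $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Hence $p_j=\sum_{i\in\mathbb Z}g_{j+i(2M+1)}$ solves (16) cyclically. Rescale $p$ and $t$ so that $x^*=(p,Qp)$ has norm $R$. Then $(x^*,0)$ solves (2), and $t$ does not depend on the hidden vectors.

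As $M\to\infty$, the fraction of $\|x^*\|^2$ carried by the indices $|j|>N$ tends to $\zeta^{2N}(1+\zeta^2)/2$. Fixing $M$ large enough in advance, we get $\|\bar x-x^*\|>R\zeta^N/2$. Since $\varepsilon\le R/4$, success requires
$$N\log(1/\zeta)\ge\log\frac R{2\varepsilon}\ge\frac12\log\frac R\varepsilon.$$
For $\kappa\ge2$, we have $\log(1/\zeta)\le2/\kappa$ in the first case and $\log(1/\zeta)\le7/\sqrt\kappa$ in the second. This proves the first two bounds.

For (M), use the first mapping with modulus $\mu'=64\varepsilon/R^2\le L/2$. Testing (8) at $x=(\bar x+x^*)/2$ gives $\mu'\|\bar x-x^*\|^2/4\le\varepsilon$, that is, $\|\bar x-x^*\|\le R/4$. The first bound now gives $N\ge L/(4\mu')$. ∎

The second example has two parts. The first is a version of the nested-cube adversary of Nemirovski and Yudin [2]. We identify $z=(z',z'')\in\mathbb R^m\times\mathbb R$ with the affine function $z(\eta)=z''-\eta^\top z'$.

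**Lemma 4.1.** Let $K\ge1$ be an integer and $N=mK$. There is a rule that offers a finite set $Z_k\subset\mathbb R^{m+1}$, depending on $z_1,\dots,z_{k-1}$, such that for all choices $z_k\in Z_k$, $k=1,\dots,N$:

(a) $0\in\operatorname{conv}Z_N\subseteq\dots\subseteq\operatorname{conv}Z_1\subseteq B(0,\sqrt{10})$, and $Z_1$ has diameter $\sqrt{20}$;

(b) some $\eta^*$ with $\|\eta^*\|\le3\sqrt m$ satisfies $z_k(\eta^*)\ge3\cdot9^{-K}$ for all $k$.

*Proof.* There are rounds $l=0,\dots,K-1$, each of $m$ moves. Round $l$ has a center $\eta^l$, with $\eta^0=0$, and coordinates $t_i=4^l(\eta_i-\eta_i^l)$. At its start, all indices $i$ are unsigned. The offered set consists of $9^{-l}$ times the functions
$$3\pm t_i\ \ (\text{all }i),\qquad \pm t_i-1\ \ (i\text{ unsigned}),\qquad s_it_i-1\ \ (i\text{ with sign }s_i).$$
If $9^{-l}(st_i-1)$ is chosen with $i$ unsigned, set $s_i=s$. Otherwise give the sign $+1$ to any unsigned index. After $m$ moves, put $\eta^{l+1}=\eta^l+2\cdot4^{-l}(s_1,\dots,s_m)$.

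Within a round the sets decrease. Every offered set has an unsigned index, so its hull contains $9^{-l}$ times every constant in $[-1,3]$. The next round has coordinates $t_i'=4(t_i-2s_i)$. The last set of round $l$ contains $9^{-l}(s_it_i-1)$ and $9^{-l}(3-s_it_i)$, which are the two functions $9^{-l}(1\pm t_i'/4)$. Moreover,
$$\frac{\pm t_i'-1}9=\frac49\Big(1\pm\frac{t_i'}4\Big)+\frac59(-1),\qquad \frac{3\pm t_i'}9=\frac49\Big(1\pm\frac{t_i'}4\Big)+\frac59\Big(-\frac15\Big).$$
So the hulls also decrease between rounds. The bounds on $Z_1$ are immediate, which proves (a).

Take $\eta^*=\eta^K$, so that $\|\eta^*\|_\infty\le8/3$. In the coordinates of round $l$, this point satisfies $|t_i-2s_i|\le2/3$. Every function chosen in that round is $9^{-l}(s_it_i-1)$ or $9^{-l}(3\pm t_i)$, and so has value at least $9^{-l}/3$ at $\eta^*$. This proves (b). ∎

A projection onto a polytope can reveal many vertices at once. The next lemma lifts the chosen points so that each projection reveals at most one new vertex, wherever the query lies.

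**Lemma 4.2.** Let $N=mK$, $R_0>0$ and $c=R_0/\sqrt{128N}$. Consider a deterministic method that makes $N$ projection queries in $\mathbb R^{m+1}\times\mathbb R^{2N+2}$. There are choices $z_1,\dots,z_N$ as in Lemma 4.1 and a polytope $X=\operatorname{conv}\{v_1,\dots,v_N,x^*\}\subseteq B(0,R_0)$ such that:

(a) the first block of $v_k$ is $cz_k$, that of $x^*$ is $0$, and $v_k^\top x^*\ge0$;

(b) the output $\bar x$ on $X$ satisfies $\|\bar x-x^*\|\ge R_0/\sqrt2$, and if $\bar x\in X$, then $\bar x\in\operatorname{conv}\{v_1,\dots,v_N\}$.

*Proof.* By scaling, assume $c=1$. We regard the two blocks as orthogonal subspaces. On receiving query $q_k$, choose a unit vector $e_k$ in the second block, orthogonal to $e_1,\dots,e_{k-1}$ and $q_1,\dots,q_k$. Define
$$v_k(z)=z+8(e_1+\dots+e_{k-1})+4e_k,\qquad X_k(z)=\operatorname{conv}\{v_1,\dots,v_{k-1},v_k(z)\}.$$
Choose $z_k\in Z_k$ to minimize the distance from $q_k$ to $X_k(z)$. Set $v_k=v_k(z_k)$ and answer $p_k=P_{X_k(z_k)}[q_k]$.

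After the output, choose a unit vector $e_{N+1}$ in the second block, orthogonal to all earlier $e_k$, all queries and $\bar x$. Put
$$x^*=8(e_1+\dots+e_N)+8\sqrt N\,e_{N+1}.$$
Then $\|v_k\|^2\le\|x^*\|^2=128N$, and (a) holds. Taking inner products with $e_{N+1}$ gives (b). It remains to show that the answers were correct, that is, $p_k=P_X[q_k]$.

Put $g=q_k-p_k$, and let $\lambda$ be the weight of $v_k$ in $p_k$. Then $g^\top e_k=-4\lambda$, and $g^\top e_j=0$ for $j>k$. We claim that
$$g^\top(v_k(z)-p_k)\le10\lambda\qquad\forall z\in\operatorname{conv}Z_k.\tag{17}$$
It suffices to consider $z\in Z_k$.

If $\lambda=0$, then $p_k\in X_k(z)$. By the choice of $z_k$, it is also the projection of $q_k$ onto $X_k(z)$, and (5) gives (17).

If $\lambda>0$, the point $p_k+\lambda(z-z_k)$ lies in $X_k(z)$, so it is no closer to $q_k$ than $p_k$ is. Expanding the squared distances gives
$$g^\top(z-z_k)\le\tfrac\lambda2\|z-z_k\|^2\le10\lambda.$$
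Adding $g^\top(v_k-p_k)\le0$ proves (17).

Now let $v$ be $x^*$ or some $v_j$ with $j>k$. By Lemma 4.1(a), $v$ equals $v_k(z)+4e_k$ for some $z\in\operatorname{conv}Z_k$, plus a combination of the $e_i$ with $i>k$. Hence
$$g^\top(v-p_k)\le10\lambda-16\lambda\le0.$$
The same inequality $g^\top(v-p_k)\le0$ holds for $v=v_1,\dots,v_k$ by the definition of $p_k$. Lemma 2.1 gives $p_k=P_X[q_k]$. ∎

**Theorem 4.2.** Let $m'\le m$ and $K$ be positive integers with $m'\,102^K\le D/(2\omega)$. In each of the three classes, the projection complexity exceeds $m'K$.

*Proof.* Adding zero rows to $A$ and $b$ changes nothing, so assume $m'=m$. In the space of Lemma 4.2, let $A$ select the first $m$ coordinates and let $b=0$. Let $e_0$ be the $(m+1)$st coordinate vector, and put
$$f(x)=\mu x+te_0,\qquad t=\frac D{3\sqrt m}.$$
Apply Lemma 4.2 to a method with $mK$ queries, taking $R_0=2\varepsilon$ in (SM) and (SC), and $R_0=R$ in (M). Put $y^*=t\eta^*$. Then $\|y^*\|\le D$, $Ax^*=0$, and
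$$tc\,z_k(\eta^*)\ge\frac{DR_0}{m\,9^K\sqrt{128K}}>\frac{DR_0}{m\,102^K}\ge2\omega R_0.$$
By Lemma 4.2(a),
$$(v_k-x^*)^\top(f(x^*)-A^\top y^*)=\mu(v_k-x^*)^\top x^*+tc\,z_k(\eta^*)>2\omega R_0-\mu R_0^2.\tag{18}$$
The last expression is $0$ in (SM) and (SC), and $2\varepsilon$ in (M). Thus $(x^*,y^*)$ solves (2), and the problem belongs to the class.

In (SM) and (SC), the method fails because $\|\bar x-x^*\|\ge\sqrt2\,\varepsilon$. In (M), either $\bar x\notin X$, or Lemma 4.2(b) and (18) give
$$(\bar x-x^*)^\top f(x^*)+D\|A\bar x-b\|>2\varepsilon.$$
In both cases (8) fails. ∎

For $\mu>0$, this example asks only for the projection of a known point onto $S$. For $\mu=0$, it is a linear program.

**Theorem 4.3.** The projection complexities of (SM), (SC) and (M) are those in Table I, up to absolute constant factors.

*Proof.* Put $\Lambda_0=m\log(1+D/(m\omega))$. Since $\Lambda\le2\Lambda_0$, the upper bounds are Theorems 3.1–3.3. Theorem 4.1 gives the first term of each lower bound. For the second term, put $\Gamma=D/(2\omega)$, so that $\Lambda_0\le2\Gamma$.

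If $\Gamma\ge102m$, apply Theorem 4.2 with $m'=m$ and $K=\lfloor\log_{102}(\Gamma/m)\rfloor$. If $102\le\Gamma<102m$, apply it with $K=1$ and $m'=\lfloor\Gamma/102\rfloor$. Both cases give $\Omega(\Lambda_0)$. If $\Gamma<102$, then $\Lambda_0<204$ is absorbed by the first term. The larger of two lower bounds is at least half their sum, which completes the proof. ∎

## V. CONCLUSION

For the three classes considered, $m$ equality constraints add a term of order $m\log(1+D/(m\omega))$ to the number of projections onto $X$. The prediction step of [1] attains this bound once its correction is replaced, and no deterministic use of the projection does better.

The lower bounds require the dimension to grow with the number of queries, and they do not cover randomized methods. The optimal methods require integrals of log-concave densities, and Theorem 3.3 does not bound the number of evaluations of $f$. Theorem 3.4 avoids integration in the monotone case, but its second term is quadratic in $m$.
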